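\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,setspace,titlesec,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\titlelabel{\thetitle.\quad}
\titleformat*{\section}{\bf\Large\center}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\T{\mathrm{T}}
\def\C{\mathrm{C}}
\def\id{\mathrm{id}}

\begin{document}
\onehalfspacing

\title{\bf Worst-Case Hidden Bias in Adaptive Permutation Inference for Flexible Matched Designs: From $\Gamma^n$ to $\Gamma^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Li2024} justified sensitivity analysis after inexact matching by permuting outcomes instead of treatments. The adaptive version of that analysis corrects for covariate imbalance using the conditional density of the outcome. We determine how large its sensitivity parameter must be when the population obeys Rosenbaum's model with parameter $\Gamma$. We assume independent and identically distributed units, a sharp null hypothesis and a known density.

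For a matched set with one treated unit and $n-1$ controls, the worst-case bias is exactly $\prod_{l=1}^n\{1+(\Gamma-1)|Z_l-e(X_l)|\}$, where $Z_l$ is the treatment and $e(X_l)$ is the propensity score. This can be arbitrarily close to $\Gamma^n$. For every parameter below $\Gamma^n$, we construct an example with optimal matching in which the type-I error tends to one. A companion example shows that no test valid given the within-set order statistics avoids the corresponding loss of power.

Conditioning further on one random swap reduces the bias to at most $\Gamma^3$, for every $n$ and every outcome-blind matching algorithm. Among all ways of conditioning further that leave every outcome in the set as a possible treated outcome, the smallest worst-case bias tends to $\Gamma^3$ as $n\to\infty$, and equals $\Gamma^{3-2/n+o(1)}$ as $\Gamma\downarrow1$.
\end{abstract}

\section{Introduction}

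An association found in a matched observational study may be due to the treatment, to covariates that were matched imperfectly, or to covariates that were never measured. The sensitivity analysis of \citet{Rosenbaum1987,Rosenbaum2002} addresses the last possibility. It supposes that units with the same covariates differ in their odds of treatment by a factor of at most $\Gamma$. Under exact matching, the same $\Gamma$ bounds the departure from randomization within a matched set, whatever the size of the set. This is what allows the output of the analysis to be read as a statement about the population.

Inexact matching breaks this link. Estimators can be inconsistent \citep{Savje2022} and randomization tests can be invalid \citep{Guo2023}, although unadjusted inference is asymptotically valid for optimal pair matching with at most three continuous covariates, under smoothness conditions and an abundance of controls \citep{Jin2026}. \citet{Pimentel2024} reweighted the randomization distribution by the propensity score, treating the match as fixed. \citet{PimentelYu2024} accounted for the dependence of an optimal propensity score match on the treatments. \citet{Heng2023} used the observed imbalance to narrow a sensitivity analysis whose parameter covers both overt and hidden bias.

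\citet{Li2024} allowed arbitrary outcome-blind matching algorithms by conditioning on the covariates, the treatments and the sorted outcomes in each matched set. Li's adaptive analysis builds a baseline distribution from the conditional density of the outcome, so that its parameter measures hidden bias alone. For a set of size $n$, Li bounded the bias from this baseline by a product of $n$ risk ratios. For the nonadaptive analysis, Li also gave a tighter bound that involves only two units at a time, and kept the product for its convenience in the adaptive case. This leaves a natural question. Is the product an artifact of the proof, or does each additional control really increase the effect of hidden bias?

In this paper we show that the product cannot be improved in the worst case, and we find how much can be recovered by modifying the procedure.
\begin{itemize}
\item[(a)] Under Rosenbaum's model, the worst-case bias is an explicit function of the propensity scores, with supremum $\Gamma^n$ (Theorem \ref{thm:sharp}). If all propensity scores equal $1/n$, it tends to $\Gamma\exp(\Gamma-1)$ as $n$ grows.
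\item[(b)] There are examples in which this bias affects optimal matching with the difference in means, and in which every test valid under Li's conditioning suffers from it (Theorem \ref{thm:fail}). A single large matched set can already produce a grossly invalid $p$-value (Theorem \ref{thm:one}).
\item[(c)] Conditioning on one random swap gives a finite-sample valid analysis with parameter $\Gamma^3$. It coincides with Rosenbaum's analysis under exact matching (Theorem \ref{thm:swap}).
\item[(d)] No further conditioning that keeps all $n$ outcomes as candidates for the treated unit has worst-case bias below $\Gamma^2\{(n-1)\Gamma+1\}/(\Gamma+n-1)$. This bound is sharp both as $n\to\infty$ and, in the exponent, as $\Gamma\downarrow1$ (Theorem \ref{thm:three}).
\end{itemize}
None of this contradicts \citet{Li2024}, whose sensitivity parameter is defined on its own scale. Our results convert between that scale and Rosenbaum's. To our knowledge, no lower bound for this conversion was available.

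The swap in (c) is an existing device. It is the hub construction of \citet{Besag1989}, used for conditional permutation tests by \citet{Berrett2020}, in the single-transposition form of \citet{Barber2023}; see also \citet{Ramdas2023}. The view of such methods as conditioning on partial information appears in \citet{Barber2025}. Our contribution in (c) and (d) is to show how the swap limits hidden bias and that it is nearly optimal for this purpose.

\section{Notation, Framework and Assumptions}

\subsection{Data and the sensitivity model}

Each unit has potential outcomes $(Y^1,Y^0)$, covariates $X$, a binary treatment $Z$ and observed outcome $Y=Y^Z$. We test $H_0:Y^1=Y^0$. Let $p(y\mid x)$ be the conditional density or mass function of $Y$, and let
\[
e(x)=\Pr(Z=1\mid X=x),\qquad \pi_z(x,y)=\Pr(Z=z\mid X=x,Y=y)\in(0,1).
\]
We treat $p$ as known, so that none of our lower bounds is due to estimation error.

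\begin{assumption}\label{a:iid}
The $N$ units available for matching are independent and identically distributed.
\end{assumption}

\begin{assumption}\label{a:ros}
For a given $\Gamma>1$ and all $x,y,y'$, we have $\pi_1(x,y)\pi_0(x,y')\le\Gamma\,\pi_0(x,y)\pi_1(x,y')$.
\end{assumption}

Under $H_0$, Assumption \ref{a:ros} is Rosenbaum's model with the potential outcome as the unmeasured confounder. Assumption \ref{a:iid} is maintained throughout.

\subsection{Matching and the permutation distribution}

A matching algorithm that sees only covariates and treatments forms $I$ disjoint sets, each with one treated unit and at least one control. Let $\cF$ consist of all covariates and treatments, the matching, and the sorted outcomes in each set.

We drop the set index $i$ when discussing one set. Its units are $l\in[n]=\{1,\dots,n\}$, and unit $1$ is treated. Its sorted outcomes are $Y_{(1)}\le\dots\le Y_{(n)}$. Define the permutation $\sigma$ by $Y_l=Y_{(\sigma_l)}$, breaking ties at random. As in \citet[\S4.1]{Li2024}, Bayes' rule shows that the permutations are independent across sets given $\cF$, with
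\begin{equation}\label{eq:perm}
\Pr(\sigma\mid\cF)\propto p_\sigma\pi_\sigma,\qquad
p_\sigma=\prod_{l=1}^np(Y_{(\sigma_l)}\mid X_l),\qquad
\pi_\sigma=\prod_{l=1}^n\pi_{Z_l}(X_l,Y_{(\sigma_l)}).
\end{equation}
Hence $\Pr(\sigma_1=j\mid\cF)\propto b_jw_j$, where
\begin{equation}\label{eq:bw}
b_j=\frac{\sum_{\sigma:\sigma_1=j}p_\sigma}{\sum_\sigma p_\sigma},\qquad
w_j=\frac{\sum_{\sigma:\sigma_1=j}p_\sigma\pi_\sigma}{\sum_{\sigma:\sigma_1=j}p_\sigma}.
\end{equation}
The \emph{baseline} probabilities $b_j$ are known. They are ratios of permanents, like the weights of \citet{Tibshirani2019}. We call $j$ a \emph{candidate} if $b_j>0$. The \emph{bias} of the set is $B=\max_{j,k}w_j/w_k$, with the maximum taken over candidates.

\subsection{Test statistics and the adaptive sensitivity analysis}

Consider a statistic $T=\sum_iq_{i\sigma_{i1}}$ whose scores $q_{ij}$ are determined by $\cF$. Our examples use the m-statistics of \citet{Rosenbaum2007} with a fixed scale:
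\begin{equation}\label{eq:m}
q_j=n^{-1}\sum_{k=1}^n\psi(Y_{(j)}-Y_{(k)}),\qquad
\psi\text{ continuous and odd},\quad 0<\psi(t)\le t\text{ for }t>0.
\end{equation}
These include the difference in means and Huber's scores.

Given parameters $\Lambda_i\ge1$, draw independent indices $J_i$ with $\Pr(J_i=j)\propto b_{ij}\tilde w_{ij}$. The \emph{adaptive $p$-value} is the supremum, over all $\tilde w_{ij}\in[1,\Lambda_i]$, of the probability that $\sum_iq_{iJ_i}$ is at least the observed $T$. It is valid whenever $B_i\le\Lambda_i$ for all $i$, because the true conditional distribution is then among those considered \citep[\S4.3]{Li2024}. With uniform $b_{ij}$, it is Rosenbaum's $p$-value.

The bias is the smallest parameter that is safe for all scores. Indeed, suppose $w_j>\Lambda w_k$, and take $q_j=b_k$, $q_k=-\Lambda b_j$ and all other scores zero. The true conditional mean of the score is then positive, whereas its mean is nonpositive under every distribution allowed at $\Lambda$.

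For given $\Gamma$ and $e_1,\dots,e_n\in(0,1)$, the \emph{worst-case bias} is the smallest almost sure bound on $B$ that holds for all distributions satisfying $H_0$ and Assumption \ref{a:ros}, and for all covariate values with $e(X_l)=e_l$. We write
\[
\omega_l=1+(\Gamma-1)|Z_l-e(X_l)|<\Gamma .
\]
When the treated unit has propensity score $e_\T$ and all controls have propensity score $e_\C$, we write $\omega_\T=1+(\Gamma-1)(1-e_\T)$ and $\omega_\C=1+(\Gamma-1)e_\C$.

\section{Lower bounds for the adaptive analysis}

\subsection{The exact worst-case bias}

\begin{theorem}\label{thm:sharp}
For every $n\ge2$, $\Gamma>1$ and $e_1,\dots,e_n\in(0,1)$, the worst-case bias equals
\[
\prod_{l=1}^n\omega_l=\{1+(\Gamma-1)(1-e_1)\}\prod_{l=2}^n\{1+(\Gamma-1)e_l\}.
\]
Its supremum over the propensity scores is $\Gamma^n$.
\end{theorem}

The upper bound combines Li's product with the usual conversion of an odds ratio to a risk ratio; factors of the form $\omega_l$ are familiar from \citet{Tan2006}. The lower bound uses a set whose sorted outcomes are compatible with only two permutations, which differ by a cycle through all $n$ units. Changing the treated outcome then forces every control to change its outcome, and each control contributes its own factor.

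For pairs, \citet[\S3.5]{Li2024} contrasted a bias of $\Gamma$ with the $\Gamma^2$ of \citet{Pimentel2024}, noting that the two papers define confounding strength differently. Theorem \ref{thm:sharp} shows that, on Rosenbaum's scale, the worst case for outcome permutation is $\Gamma^2$ as well.

\begin{remark}\label{r:homog}
The growth in $n$ requires controls that differ from each other. Suppose the densities are positive, and let $M_\C$ be the maximum of the cross-ratio
\begin{equation}\label{eq:cross}
\frac{p(Y_{(j)}\mid X_l)\,p(Y_{(k)}\mid X_m)}{p(Y_{(k)}\mid X_l)\,p(Y_{(j)}\mid X_m)}
\end{equation}
over all $j,k$ and all controls $l,m$. Under $H_0$ and Assumption \ref{a:ros}, we have $B\le M_\C\,\omega_1\max_{l\ge2}\omega_l$; see \S\ref{s:sharp}.
\end{remark}

\subsection{Type-I error and power after optimal matching}

Theorem \ref{thm:sharp} leaves open whether the worst case can matter for a standard algorithm and a standard statistic, and whether a different test could avoid it. The next theorem answers both questions.

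\emph{Optimal matching on a score} $s(x)$ assigns $n-1$ controls to each treated unit, without replacement, so as to minimize the total squared difference in $s$. Ties among optimal matchings may be broken by any fixed rule that sees only the scores, the treatments and the unit labels.

\begin{theorem}\label{thm:fail}
Fix $n\ge2$, $\Gamma>1$, $e_\T,e_\C\in(0,1)$ and $1\le\Lambda<\Theta<\omega_\T\omega_\C^{n-1}$. There are a finite covariate space, a score $s$, and distributions $\cP_0$ and $\cP_1$ with the same $p$ and the same law of $(X,Z)$, such that the following hold under optimal matching on $s$ as $N\to\infty$. If $e_\T>e_\C$, then $s$ can be the true propensity score.
\begin{itemize}
\item[(i)] $\cP_0$ satisfies $H_0$ and Assumption \ref{a:ros}. For every statistic \eqref{eq:m}, the adaptive $p$-value with all $\Lambda_i=\Lambda$ tends to zero in probability under $\cP_0$. For each such statistic, this remains true when independent normal noise with a sufficiently small variance is added to the outcome, so that $p$ is smooth and positive.
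\item[(ii)] $\cP_1$ has no unmeasured confounding, and has $Y^1\ge Y^0$ with strict inequality on an event of positive probability. Every test that is based on $\cF$ and the matched outcomes, and has conditional level $\alpha$ given $\cF$ under $\cP_0$, has power at most $\alpha+o(1)$ under $\cP_1$.
\item[(iii)] For every $\Gamma'\in(1,\Theta)$, some test based on the same matched data has power tending to one under $\cP_1$, and has level $\alpha$ under all null distributions that have this $p$ and satisfy Assumption \ref{a:ros} with $\Gamma'$.
\end{itemize}
\end{theorem}

In the example without noise, with probability tending to one, $\cF$ determines the treated outcome in all sets except some with propensity scores $(e_\T,e_\C,\dots,e_\C)$. The parameters $\Lambda_i$ used in the other sets are therefore irrelevant.

Letting $e_\T\to0$ and $e_\C\to1$ covers every $\Lambda<\Gamma^n$. Letting $1>e_\T>e_\C\to1$ shows that optimal matching on the true propensity score can fail at every $\Lambda<\Gamma^{n-1}$.

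Parts (ii) and (iii) can be read in terms of design sensitivity, the largest amount of hidden bias at which a test remains consistent \citep{Rosenbaum2004}. The matched data support a design sensitivity of at least $\Theta$, which may be arbitrarily close to $\Gamma^n$. Conditioning on the order statistics reduces it to at most $\Gamma$, whichever statistic or calibration is used.

\subsection{A single matched set}

The example behind Theorem \ref{thm:fail} relies on rare configurations, so it needs many matched sets when $n$ is large. Nearly exponential growth occurs without rare events, and with exactly matched propensity scores.

\begin{theorem}\label{thm:one}
For each $\Gamma>1$ there is $c>0$ such that the following holds for all large $n$. There are a distribution satisfying $H_0$, Assumption \ref{a:ros} and $e(x)\equiv1/2$, and covariate values for one matched set of size $n$, such that the adaptive $p$-value $P$ for the difference in means, computed from this set alone with $\Lambda=\exp(cn/\log n)$, satisfies
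\[
\Pr\{P\le\exp(-cn/\log n)\mid\text{covariates and treatments}\}\ge(1-1/n)/2.
\]
\end{theorem}

\section{Reducing the bias by further conditioning}

\subsection{Refinements}

By Theorem \ref{thm:fail}(ii), information carried by long cycles cannot in general be used at a small sensitivity parameter. One can instead discard that information by conditioning on more than $\cF$.

\begin{definition}
A \emph{refinement} draws a discrete variable $V$ from a kernel $K(v\mid\sigma)$, independently across sets, and conditions on $(\cF,V)$. The kernel may depend on the covariates and sorted outcomes of the set, on $\Gamma$, and on the functions $p$ and $e$, but not otherwise on $\pi$.
\end{definition}

Given $V=v$, formulas \eqref{eq:perm} and \eqref{eq:bw} hold with $p_\sigma K(v\mid\sigma)$ in place of $p_\sigma$. We define the baseline, the candidates, the bias and the adaptive $p$-value accordingly. The $p$-value is again valid whenever $B_i\le\Lambda_i$ for all $i$.

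A refinement \emph{keeps $r$ candidates} if it leaves at least $r$ candidates whenever all the densities $p(Y_{(j)}\mid X_l)$ are positive. Li's analysis has constant $V$ and keeps $n$ candidates. Revealing the outcomes of all controls but one reduces the set to a pair and keeps two.

\subsection{The swap refinement}

Draw $L$ uniformly from $[n]$ and exchange the outcomes of units $1$ and $L$. Let $V$ be the resulting permutation, and write $Y_l^*=Y_{(V_l)}$. We condition on $V$ but not on $L$.

\begin{theorem}\label{thm:swap}
Suppose that $H_0$ and Assumption \ref{a:ros} hold, and consider any outcome-blind matching algorithm.
\begin{itemize}
\item[(i)] The swap refinement keeps $n$ candidates. When the densities are positive, the baseline probability of the candidate $V_l$ is proportional to
\[
g_l=\frac{p(Y_l^*\mid X_1)\,p(Y_1^*\mid X_l)}{p(Y_1^*\mid X_1)\,p(Y_l^*\mid X_l)}.
\]
\item[(ii)] The bias is at most $\omega_1\omega_2$ if $n=2$, and at most $\omega_1\max_{2\le l<m\le n}\omega_l\omega_m$ if $n\ge3$. In particular, the $p$-value with all $\Lambda_i=\Gamma^3$ is valid in finite samples.
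\item[(iii)] If the cross-ratios \eqref{eq:cross} over all pairs of units in each set are at most $M$, then the $p$-value at $\Lambda$ is at most Rosenbaum's $p$-value at $M^2\Lambda$. Under exact matching, it equals Rosenbaum's $p$-value at $\Lambda$, and the bias is at most $\Gamma$.
\end{itemize}
\end{theorem}

Part (iii) shows that the swap loses little when the match is good. The baseline costs $O(n)$ density evaluations and involves no permanents. If the $g_l$ are replaced by estimates $\hat g_l$ from an external sample, the bias is multiplied by at most $\max_{l,m}(g_l/\hat g_l)/(g_m/\hat g_m)$.

\subsection{The best possible refinement}

A pair involves two factors and the swap involves three. One might hope that a more elaborate randomization keeps many candidates at the price of two factors. The next theorem rules this out.

Let $B^*(n,\Gamma)$ be the infimum, over refinements that keep $n$ candidates, of the supremum of the worst-case bias over all propensity scores.

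\begin{theorem}\label{thm:three}
Let $n\ge2$ and $\Gamma>1$.
\begin{itemize}
\item[(i)] For $2\le r\le n$, every refinement that keeps $r$ candidates has worst-case bias at least
\[
\omega_\T\,\omega_\C\,\frac{(r-1)\omega_\C+1}{\omega_\C+r-1}
\]
at propensity scores $(e_\T,e_\C,\dots,e_\C)$. This holds even if the outcome model is restricted to $Y\mid X\sim\mathcal N(X,1)$.
\item[(ii)] We have
\[
\Gamma^2\,\frac{(n-1)\Gamma+1}{\Gamma+n-1}\le B^*(n,\Gamma)\le\Gamma^3,\qquad
\lim_{n\to\infty}B^*(n,\Gamma)=\Gamma^3,\qquad
\lim_{\Gamma\downarrow1}\frac{\log B^*(n,\Gamma)}{\log\Gamma}=3-\frac2n .
\]
\end{itemize}
\end{theorem}

The proof rests on a trade-off. Suppose that the baseline is concentrated on one permutation. For every other candidate to be within two factors of that permutation, it must be reached mostly by a transposition with the treated unit. Two such transpositions, however, differ from each other in three units.

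\section{Numerical illustration}

Table \ref{tab} evaluates the formulas in Theorems \ref{thm:sharp}, \ref{thm:swap} and \ref{thm:three} at $\Gamma=3$. The first block takes every propensity score equal to $1/n$, the value at which a pool contains $n-1$ controls per treated unit. The worst-case bias of the unrefined analysis then increases to $\Gamma\exp(\Gamma-1)$, whereas the bound for the swap returns to Rosenbaum's $\Gamma$. The second block applies when nothing is assumed about the propensity scores.

\begin{table}[htbp]
\centering
\caption{Worst-case bias at $\Gamma=3$. The lower bound applies to every refinement that keeps $n$ candidates.}\label{tab}
\begin{tabular}{llrrrrr}
\toprule
Propensity scores & Analysis & $n=2$ & $n=4$ & $n=6$ & $n=10$ & $n\to\infty$\\
\midrule
All equal to $1/n$ & Unrefined (exact) & 4.0 & 8.4 & 11.2 & 14.4 & 22.2\\
 & Swap (upper bound) & 4.0 & 5.6 & 4.7 & 4.0 & 3.0\\
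 & Lower bound & 4.0 & 4.6 & 4.3 & 3.9 & 3.0\\
\midrule
Unrestricted & Unrefined (exact) & 9 & 81 & 729 & 59049 & $\infty$\\
 & Swap (upper bound) & 9 & 27 & 27 & 27 & 27\\
 & Lower bound & 9 & 15 & 18 & 21 & 27\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Our lower bounds are worst-case statements. They use sets whose units have very different outcome distributions, and Remark \ref{r:homog} gives a smaller bound for the unrefined analysis when the controls are alike. Theorem \ref{thm:three} concerns parameters chosen from $\Gamma$, $n$ and the propensity scores, and does not preclude smaller parameters computed from the densities in a particular set.

The swap $p$-value is randomized when matching is inexact. Like every conditionally valid test, it has no power beyond its level in the example of Theorem \ref{thm:fail}(ii). We have not determined $B^*(n,\Gamma)$ exactly for fixed $n\ge3$ and fixed $\Gamma$.

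\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\begin{center}\bf\LARGE Supplementary Material\end{center}

\section{Technical details for the constructions}

\subsection{Risk ratios under Rosenbaum's model}

\begin{lemma}\label{l:rr}
(i) Under Assumption \ref{a:ros}, $\pi_z(x,y)/\pi_z(x,y')\le1+(\Gamma-1)|z-e(x)|$ for all $z,x,y,y'$.

(ii) Fix $z\in\{0,1\}$, $e\in(0,1)$ and $1\le\rho<1+(\Gamma-1)|z-e|$. There is $\epsilon_0>0$ with the following property. If $\Pr(Y\in D\mid X=x)\le\epsilon_0$, then the function $\pi_z(x,y)=c\rho^{-1(y\in D)}$, with $c$ chosen to give $e(x)=e$, takes values in $(0,1)$ and satisfies Assumption \ref{a:ros} at $x$.
\end{lemma}

\begin{proof}
Write $\bar e=\Pr(Z=z\mid X=x)$, so that $1+(\Gamma-1)|z-e(x)|=\bar e+\Gamma(1-\bar e)$.

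For (i), let $a$ and $b$ be the infimum and supremum of $\pi_z(x,\cdot)$. Assumption \ref{a:ros} gives $b(1-a)\le\Gamma a(1-b)$, that is, $b\le a\{b+\Gamma(1-b)\}$. The expression in braces is decreasing in $b$, and $b\ge\bar e$.

For (ii), let $\epsilon=\Pr(Y\in D\mid X=x)$. Then $c=\bar e/(1-\epsilon+\epsilon/\rho)$, which tends to $\bar e$ as $\epsilon\to0$. The odds ratio between the two values of $\pi_z$ is $(\rho-c)/(1-c)$. It tends to $(\rho-\bar e)/(1-\bar e)$, which is less than $\Gamma$.
\end{proof}

\subsection{The cycle model}\label{s:cycle}

The \emph{cycle model} has covariate values $x_1,\dots,x_n$ with prescribed propensity scores, and parameters $\epsilon\in(0,1)$ and $\rho_1,\dots,\rho_n\ge1$. Given $X=x_l$, the outcome takes the \emph{rare} value $l$ with probability $\epsilon$ and the \emph{common} value $l-1$ otherwise. For $l=1$, the common value is $n$. The treatment probabilities are
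\[
\pi_1(x_1,y)=c_1\rho_1^{-1(y=1)},\qquad \pi_0(x_l,y)=c_l\rho_l^{-1(y=l)}\quad(2\le l\le n),
\]
where the constants $c_l$ give the prescribed propensity scores. At any other covariate value, the outcome is $0$.

Call a set of $n$ units \emph{complete} if it has exactly one unit at each of $x_1,\dots,x_n$. Call it \emph{cyclic} if, in addition, its sorted outcomes are $(1,\dots,n)$.

\begin{lemma}\label{l:cycle}
Consider a set of $n$ units in the cycle model. If the set is not cyclic, then for each $l$ the number of units at $x_l$ with the rare outcome is the same for all $\sigma$ with $p_\sigma>0$. If the set is cyclic, then exactly two permutations have $p_\sigma>0$: one makes all outcomes rare, and the other makes all outcomes common.
\end{lemma}

\begin{proof}
Let $m_l$ be the number of units at $x_l$, and let $N_l$ be the number of these with the rare outcome. The number of outcomes equal to $v\in[n]$ is $N_v+m_{v+1}-N_{v+1}$, with indices taken modulo $n$. For two assignments with the same sorted outcomes, $N_v-N'_v$ therefore does not depend on $v$.

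If this difference is nonzero, then $m_l\ge1$ for all $l$, and so $m_l=1$ for all $l$. One assignment is then all rare and the other is all common, so the set is cyclic. Conversely, both of these assignments are possible in a cyclic set. The difference $N_v-N'_v$ between any other assignment and the all-common one would not be constant, so there is no other.
\end{proof}

In a cyclic set whose treated unit is at $x_1$, the candidates are therefore $1$ and $n$, and
\begin{equation}\label{eq:cyc}
\frac{b_n}{b_1}=\Big(\frac{1-\epsilon}{\epsilon}\Big)^n,\qquad \frac{w_n}{w_1}=\prod_{l=1}^n\rho_l .
\end{equation}

\section{Technical details for the lower bounds}

\subsection{Proof of Theorem \ref{thm:sharp} and Remark \ref{r:homog}}\label{s:sharp}

Each $w_j$ is a weighted average of the $\pi_\sigma$. By Lemma \ref{l:rr}(i), $B\le\max_\sigma\pi_\sigma/\min_\sigma\pi_\sigma\le\prod_l\omega_l$.

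Conversely, take any $1\le\rho_l<\omega_l$. By Lemma \ref{l:rr}(ii), the cycle model with $Y^1=Y^0$ satisfies Assumption \ref{a:ros} when $\epsilon$ is small. A complete set with its treated unit at $x_1$ is cyclic with positive probability, and then $B=\prod_l\rho_l$ by \eqref{eq:cyc}. Letting $\rho_l\uparrow\omega_l$ proves the formula. Letting $e_1\to0$ and $e_l\to1$ for $l\ge2$ gives the supremum $\Gamma^n$.

For Remark \ref{r:homog}, we use the pairing from the supplement of \citet{Li2024}. Fix $j\ne k$. Pair each $\sigma$ having $\sigma_1=j$ with the permutation $\sigma'$ that exchanges the values $j$ and $k$. If $\sigma_l=k$, then
\[
\frac{p_\sigma}{p_{\sigma'}}=h_l\equiv\frac{p(Y_{(j)}\mid X_1)\,p(Y_{(k)}\mid X_l)}{p(Y_{(k)}\mid X_1)\,p(Y_{(j)}\mid X_l)},\qquad
\frac{\pi_\sigma}{\pi_{\sigma'}}\le\omega_1\omega_l .
\]
Thus $b_jw_j/(b_kw_k)\le\omega_1\max_{l\ge2}\omega_l\cdot\max_{l\ge2}h_l$ and $b_j/b_k\ge\min_{l\ge2}h_l$. The claim follows because $\max_{l\ge2}h_l/\min_{l\ge2}h_l\le M_\C$.

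\subsection{Proof of Theorem \ref{thm:fail}}

First, we define the law of $(X,Z)$. Put $k=n-1$, and choose
\[
\max(e_\T,e_\C,1/n)<e_+<1,\qquad 0<e_-<\min(e_\T,e_\C,1/n).
\]
The score takes four values, which we call levels $1<2<3<4$:
\begin{center}
\begin{tabular}{lcccc}
\toprule
Level & 1 & 2 & 3 & 4\\
\midrule
Covariate values & $x_-$ & $x_2,\dots,x_n$ & $x_1$ & $x_+$\\
Propensity score & $e_-$ & $e_\C$ & $e_\T$ & $e_+$\\
\bottomrule
\end{tabular}
\end{center}
If $e_\T>e_\C$, the propensity score can serve as the score.

Give level $j$ a probability proportional to $f_j$, and split level $2$ equally among its $k$ covariate values. If level $j$ has propensity score $e$, define its demand for controls as $\mathsf D_j=kf_je$ and its supply as $\mathsf S_j=f_j(1-e)$. Set $f_3=1$, and choose $f_2$ and $f_4$ so that
\[
\mathsf S_2=\mathsf D_3,\qquad \mathsf D_4-\mathsf S_4=\mathsf S_3+\mathsf D_3/(2k).
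\]
This is possible because $ke_+>1-e_+$. Since $ke_-<1-e_-$, we can then take $f_1$ so large that total supply exceeds total demand. By construction,
\begin{equation}\label{eq:ds}
\mathsf S_4+\mathsf S_3<\mathsf D_4<\mathsf S_4+\mathsf S_3+\mathsf S_2<\mathsf D_4+\mathsf D_3 .
\end{equation}
Let $\mathcal E$ be the event that the sample demands and supplies satisfy \eqref{eq:ds} and that total sample supply exceeds total sample demand. Then $\Pr(\mathcal E)\to1$.

Second, we describe the optimal matching on $\mathcal E$. For each $j\ge2$, demand at levels $j$ and above exceeds supply at those levels. Some treated unit at level $j$ or above therefore has a control below level $j$. An unused control at level $j$ would be strictly closer to it, so all controls at levels $2,3,4$ are used.

Moreover, a treated unit at a higher level never has a control at a lower level than a control of a treated unit at a lower level. Otherwise, exchanging the two controls would strictly reduce the squared cost. Demand is thus filled from the top, and \eqref{eq:ds} gives the following.
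\begin{itemize}
\item Treated units at level $4$ take all controls at levels $3$ and $4$, and some at level $2$.
\item Treated units at level $3$ take the remaining controls at level $2$, and some at level $1$.
\item Treated units at levels $1$ and $2$ take only controls at level $1$.
\end{itemize}
Hence, on $\mathcal E$, a treated unit at $x_l$ with $l\in[n]$ is the only unit at $x_l$ in its set. Also, every complete set has its treated unit at $x_1$.

The unnormalized mass of level-1 controls assigned to level $3$ is $\mathsf D_3/(2k)$, which is half the mass of treated units at level $3$. So at least a fraction $1/2-o_{\Pr}(1)$ of these treated units have only level-2 controls. Given all scores and treatments, the matching is fixed and the covariates at level $2$ are independent and uniform on $\{x_2,\dots,x_n\}$. Each such set is therefore complete with probability $k!/k^k$, independently of the others. Consequently, for some $c_0>0$, there are at least $c_0N$ complete sets with probability tending to one.

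Third, we define the outcomes. Choose $\rho_\T\in(1,\omega_\T)$ and $\rho_\C\in(1,\omega_\C)$ with $\rho_\T\rho_\C^k=\Theta$. Let $\cP_0$ be the cycle model with $Y^1=Y^0$ and parameters $(\rho_\T,\rho_\C,\dots,\rho_\C)$. Let the observed data under $\cP_1$ follow the cycle model with parameters $(\Theta,1,\dots,1)$. Use the same $\epsilon$ in both. Take it small enough that $\cP_0$ satisfies Assumption \ref{a:ros}, by Lemma \ref{l:rr}(ii), and that $e_\T/(1-\epsilon+\epsilon/\Theta)<1$, so that $\cP_1$ is well defined.

Under $\cP_1$,
\begin{equation}\label{eq:alt}
\Pr(Y=1\mid X=x_1,Z=1)=\frac{\epsilon}{\epsilon+(1-\epsilon)\Theta}<\epsilon<\Pr(Y=1\mid X=x_1,Z=0).
\end{equation}
At $x_1$, let $(Y^1,Y^0)$ be a monotone coupling of the two conditional laws of $Y$ in \eqref{eq:alt}. Elsewhere, let $Y^1=Y^0$ have law $p(\cdot\mid x)$. In both cases, take the potential outcomes independent of $Z$ given $X$. This produces the required observed law, with no confounding, $Y^1\ge Y^0$ and $\Pr(Y^1>Y^0)>0$.

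Fourth, we prove (i) without noise. Let $\mu_i$ be the largest mean of $q_{iJ_i}$ over $\tilde w_{ij}\in[1,\Lambda]$. Let $G_i=q_{i\sigma_{i1}}-\mu_i$, and let $R_i$ be the range of the scores in set $i$. By Chebyshev's inequality, whenever $\sum_iG_i>0$, the adaptive $p$-value is at most
\begin{equation}\label{eq:cheb}
\sum_iR_i^2\Big/\Big(\sum_iG_i\Big)^2 .
\end{equation}
On $\mathcal E$, Lemma \ref{l:cycle} and the second step show that $\cF$ determines the treated outcome in every set that is not cyclic. In such a set $G_i=0$. In a cyclic set, $q_{in}>0>q_{i1}$. With $o=\{(1-\epsilon)/\epsilon\}^n$, \eqref{eq:cyc} gives
\[
\E(G_i\mid\cF)=(q_{in}-q_{i1})\Big(\frac{\Theta o}{1+\Theta o}-\frac{\Lambda o}{1+\Lambda o}\Big)>0 .
\]
Given the covariates and treatments, the $G_i$ are thus independent and bounded. Their mean is a constant $d>0$ in complete sets and zero in the other sets. It follows that $\sum_iG_i\ge c_0dN/2$ with probability tending to one, and \eqref{eq:cheb} is $O_{\Pr}(1/N)$.

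Fifth, we add noise. Replace $Y$ by $Y+\eta\xi$, where $0<\eta\le1$ and $\xi$ is an independent standard normal variable with density $\phi$. The new treatment probabilities at $x$ are weighted averages of the old ones. Assumption \ref{a:ros} therefore still holds, and the propensity scores and the matching are unchanged.

Let $p_\eta$ be the new density. For fixed values of the original outcomes and of the noise in a set,
\[
\eta\,p_\eta(Y_m+\eta\xi_m\mid X_l)\longrightarrow p(Y_m\mid X_l)\,\phi(\xi_m)\qquad(\eta\to0).
\]
Index each candidate by the unit that actually has that outcome. The factor $\eta^{-n}\prod_m\phi(\xi_m)$ is common to all permutations, and the observed assignment has positive limiting weight. The baseline probabilities therefore converge to those without noise. So do the scores, because $\psi$ is continuous.

Since $\mu_i$ is continuous in the baseline probabilities and the scores, $G_i$ converges as well. Also $|G_i|\le R_i\le2n+4\max_m|\xi_m|$, so the conditional mean of $G_i$ converges by dominated convergence. This mean depends only on the covariate pattern of the set, and there are finitely many patterns.

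For small fixed $\eta$, the mean of $G_i$ on $\mathcal E$ is therefore at least $d/2$ in complete sets and at least $-c_0d/4$ in the other sets. The sum of the means is at least $c_0dN/4$ with probability tending to one. The $G_i$ and $R_i$ have bounded second moments, so \eqref{eq:cheb} is again $O_{\Pr}(1/N)$.

Sixth, we prove (ii). Formula \eqref{eq:perm} describes the observed data under both $\cP_0$ and $\cP_1$, and $\cF$ has the same finite support under both. Work on $\mathcal E$. Within a set, all units at the same $x_l$, $l\in[n]$, have the same treatment.

If the set is not cyclic, Lemma \ref{l:cycle} then shows that $\pi_\sigma$ is constant over $\{\sigma:p_\sigma>0\}$. The conditional law of $\sigma$ is proportional to $p_\sigma$ under both distributions. If the set is cyclic, \eqref{eq:cyc} gives the same odds $\Theta o$ under both distributions. The matched outcomes thus have the same conditional law given $\cF$ under $\cP_0$ and $\cP_1$. The power of the test is at most $\alpha+\Pr(\mathcal E^c)$.

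Finally, we prove (iii). Count the treated units at $x_1$ whose outcome is $1$; all treated units are matched on $\mathcal E$, and we do not reject off $\mathcal E$. Given the covariates and treatments, this count is binomial. Under any null distribution with this $p$ and parameter $\Gamma'$, Lemma \ref{l:rr}(i) shows that its success probability is at least $\epsilon/\{\epsilon+(1-\epsilon)\Gamma'\}$. By \eqref{eq:alt}, the success probability under $\cP_1$ is strictly smaller. The one-sided binomial test therefore has level $\alpha$ and is consistent.

\subsection{Proof of Theorem \ref{thm:one}}

Let $\theta=1/(1+\Gamma^{1/2})$, $\delta=(1/2-\theta)/2$, $m=\lceil\delta^{-2}\log n\rceil$ and $H=\lfloor(n-1)/m\rfloor$. The set has $m$ controls at each of the covariate values $x_1,\dots,x_H$.

At $x_l$, the outcome is uniform on $\{l-1,l\}$, with $\pi_1(x_l,l)=1-\theta$ and $\pi_1(x_l,l-1)=\theta$. The odds ratio is $\Gamma$ and the propensity score is $1/2$. At the covariate value of the treated unit, the outcome is uniform on $\{0,H\}$ and $\pi_1=1/2$. Any remaining controls have a covariate value at which the outcome is $-1$ and $\pi_1=1/2$.

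Let $N_l$ be the number of controls at $x_l$ with outcome $l$. It is binomial with parameters $m$ and $\theta$. By Hoeffding's inequality,
\[
\Pr\{N_l>m(1/2-\delta)\}\le\exp(-2m\delta^2)\le n^{-2}.
\]
With probability at least $(1-1/n)/2$, the treated outcome is therefore $H$ and $N_l\le m(1/2-\delta)$ for all $l$. We work on this event.

Counting the outcomes equal to $0,1,\dots,H$ in turn shows that the sorted outcomes allow exactly two configurations. In the first, the treated outcome is $H$ and the counts are $N_l$. In the second, the treated outcome is $0$ and the counts are $N_l+1$. Once $1/m\le\delta$, the baseline odds of the first against the second are
\[
\prod_{l=1}^H\frac{\binom m{N_l}}{\binom m{N_l+1}}=\prod_{l=1}^H\frac{N_l+1}{m-N_l}\le(1+2\delta)^{-H}.
\]
The adaptive $p$-value is at most $\Lambda(1+2\delta)^{-H}$. Since $H\sim\delta^2n/\log n$, the theorem holds for any positive $c<\delta^2\log(1+2\delta)/2$.

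\section{Technical details for refinements}

For a value $v$ of $V$ and a candidate $j$, let $\nu_j$ be the distribution on $\{\sigma:\sigma_1=j\}$ that is proportional to $p_\sigma K(v\mid\sigma)$. Write $\nu_j(f)$ for the mean of $f_\sigma$ under $\nu_j$. Then $w_j=\nu_j(\pi)$, and the bias is $\max_{j,k}\nu_j(\pi)/\nu_k(\pi)$.

\subsection{Proof of Theorem \ref{thm:swap}}

Let $\sigma^{(l)}$ be obtained from $v$ by exchanging its entries $1$ and $l$, so that $\sigma^{(1)}=v$. We have $K(v\mid\sigma)=1/n$ if $\sigma\in\{\sigma^{(1)},\dots,\sigma^{(n)}\}$, and $K(v\mid\sigma)=0$ otherwise. These $n$ permutations have distinct first entries $v_1,\dots,v_n$. Hence $\nu_{v_l}$ is the point mass at $\sigma^{(l)}$, and the baseline probability of $v_l$ is proportional to $p_{\sigma^{(l)}}$. Dividing by $p_v$ gives (i).

The permutations $\sigma^{(l)}$ and $\sigma^{(m)}$ agree outside the units $\{1,l,m\}$. Lemma \ref{l:rr}(i) bounds $\pi_{\sigma^{(l)}}/\pi_{\sigma^{(m)}}$ by the product of the factors $\omega$ over those units. This gives (ii).

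For (iii), we have $g_l\in[1/M,M]$. If $\tilde w_l\in[1,\Lambda]$, then $Mg_l\tilde w_l\in[1,M^2\Lambda]$. Every distribution considered by the swap analysis at $\Lambda$ is thus considered by Rosenbaum's analysis at $M^2\Lambda$.

Under exact matching at $x$, the $p_{\sigma^{(l)}}$ are all equal, so the two analyses coincide. In addition, $\pi_{\sigma^{(l)}}$ is proportional to $\pi_1(x,Y_l^*)/\pi_0(x,Y_l^*)$. Assumption \ref{a:ros} then gives $B\le\Gamma$.

\subsection{Proof of Theorem \ref{thm:three}(i)}

Fix $\rho_\T\in(1,\omega_\T)$, $\rho\in(1,\omega_\C)$ and $\delta\in(0,1)$. Put $\rho_1=\rho_\T$, $\rho_l=\rho$ for $l\ge2$, and $t=\rho-1$.

First, we make the baseline concentrate on the identity. Let $Y\mid X\sim\mathcal N(X,1)$, and give unit $l$ the covariate $x_l=l\Delta$, where $\Delta>2$. If $|Y_{(j)}-j\Delta|\le1$ for all $j$, then for $\sigma\ne\id$,
\[
\log\frac{p_\sigma}{p_\id}=\sum_lx_l(Y_{(\sigma_l)}-Y_{(l)})
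\le-\frac{\Delta^2}2\sum_l(\sigma_l-l)^2+\Delta n(n+1)\le-\Delta^2+\Delta n(n+1).
\]
Choose $\Delta$ so large that this implies $p_\id\ge(1-\delta)\sum_\sigma p_\sigma$. Let $U_j=[j\Delta-h,j\Delta+h]$, and let $E$ be the event that $Y_{(j)}\in U_j$ for all $j$.

Call an $n\times n$ array $W$ \emph{admissible} if its entries satisfy $W_{lj}\in\{1,\rho_l\}$. Take $h\le1$ so small that Lemma \ref{l:rr}(ii) applies at each $x_l$ to every union of the $U_j$. Given an admissible $W$, apply the lemma at $x_l$ with $D=\bigcup_{j:W_{lj}=1}U_j$. This gives a null distribution that satisfies Assumption \ref{a:ros}, has the prescribed propensity scores, and has
\[
\pi_\sigma\propto W_\sigma\equiv\prod_lW_{l\sigma_l}\qquad\text{on }E.
\]
These finitely many distributions share $p$ and $e$, so they share the kernel $K$.

Fix sorted outcomes in $E$, and consider the joint law of $(\sigma,V)$ that is proportional to $p_\sigma K(v\mid\sigma)$. The conditional probability of $\sigma=\id$ given $V$ has mean at least $1-\delta$. It is therefore at least $1-\delta$ for some $v$ of positive probability. Fix this $v$. Then $1$ is a candidate and $\nu_1(\sigma=\id)\ge1-\delta$.

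Let $\mathcal J$ be a set of $r-1$ other candidates. For distinct $j,k\in\mathcal J$, put $a_{jk}=\nu_j(\sigma_k\ne k)$. Let $\bar B$ be the largest bias at $v$ over all admissible arrays. Put $C=1+\delta\rho_\T\rho^{n-1}$, and define $u$ by
\[
C\bar B=\rho_\T\rho(1+tu).
\]
We will show that $u\ge(r-2)/(r+t)$.

Second, we compare each candidate in $\mathcal J$ with candidate $1$. Take $W_{lm}=\rho_l^{1(m\ne l)}$. Then $\nu_1(W)\le C$. Under $\nu_j$ with $j\in\mathcal J$, we always have $\sigma_1\ne1$ and $\sigma_j\ne j$. Since $\rho^m\ge1+tm$ for integers $m\ge0$,
\[
\nu_j(W)\ge\rho_\T\rho\Big(1+t\sum_{k\in\mathcal J\setminus\{j\}}a_{jk}\Big).
\]
Because $\nu_j(W)\le\bar B\nu_1(W)$, it follows that
\begin{equation}\label{eq:row}
\sum_{k\in\mathcal J\setminus\{j\}}a_{jk}\le u\qquad(j\in\mathcal J).
\end{equation}
In particular $u\ge0$, which settles the case $r=2$.

Third, for $r\ge3$, we compare two candidates in $\mathcal J$. Averaging \eqref{eq:row} over $j$ gives distinct $j,k\in\mathcal J$ with $a_{jk}+a_{kj}\le2u/(r-2)$. Label them so that $a_{kj}\le u/(r-2)$. Take
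\[
W_{1m}=\rho_\T^{1(m=j)},\qquad W_{jm}=\rho^{1(m\ne j)},\qquad W_{km}=\rho^{1(m=k)},
\]
and let all other rows equal $1$. Under $\nu_j$, we have $\sigma_1=j$ and $\sigma_j\ne j$. Under $\nu_k$, we have $\sigma_1\ne j$ and $\sigma_k\ne k$. Thus
\[
\nu_j(W)=\rho_\T\rho(1+t-ta_{jk}),\qquad \nu_k(W)=1+ta_{kj}.
\]
Their ratio is at most $\bar B\le\rho_\T\rho(1+tu)$, so $1+t-ta_{jk}\le(1+tu)(1+ta_{kj})$. Subtracting $1$ and dividing by $t$ gives
\[
1\le u+a_{jk}+a_{kj}+tu\,a_{kj}\le u+\frac{2u+tu^2}{r-2}.
\]
If $u\le1$, the right side is at most $u(r+t)/(r-2)$, so $u\ge(r-2)/(r+t)$. If $u>1$, this bound is immediate.

We conclude that
\[
\bar B\ge\frac{\rho_\T\rho}{C}\Big\{1+\frac{t(r-2)}{r+t}\Big\}=\frac{\rho_\T\rho}{C}\cdot\frac{(r-1)\rho+1}{\rho+r-1}.
\]
For every vector of sorted outcomes in $E$, some $v$ of positive probability and some admissible array give a bias at least this large. There are finitely many arrays, and the corresponding distributions are mutually absolutely continuous. Under one of them, the bias is therefore at least this large with positive probability. Let $\delta\downarrow0$, $\rho_\T\uparrow\omega_\T$ and $\rho\uparrow\omega_\C$ to finish the proof.

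\subsection{Proof of Theorem \ref{thm:three}(ii)}

The lower bound on $B^*$ follows from (i) with $r=n$, $e_\T\to0$ and $e_\C\to1$. The upper bound is Theorem \ref{thm:swap}. Together they give the limit as $n\to\infty$.

With $\gamma=\log\Gamma$, the logarithm of the lower bound is $(3-2/n)\gamma+O(\gamma^2)$. It remains to find a refinement that matches this as $\gamma\to0$. The one below serves only this purpose and is not meant for practical use.

For a permutation $v$, let $\nu^v_{v_1}$ be the point mass at $v$. For $l\ge2$, let $\nu^v_{v_l}$ be the law of the following modification of $v$. Draw $m$ uniformly from $[n]$. If $m\in\{1,l\}$, exchange the entries $1$ and $l$. Otherwise, replace the entries $(v_1,v_l,v_m)$ by $(v_l,v_m,v_1)$.

If some $p_\sigma$ vanishes, let $V=\sigma$, which gives bias $1$. Otherwise, put $\kappa=\min_\sigma p_\sigma/n!$ and
\[
K(v\mid\sigma)=\kappa\,\nu^v_{\sigma_1}(\{\sigma\})/p_\sigma\quad(v\ne\sigma),\qquad
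K(\sigma\mid\sigma)=1-\sum_{v\ne\sigma}K(v\mid\sigma)>0.
\]
Given $V=v$, all $n$ indices are candidates, and $\nu_j=\nu_j^v$ for every $j$.

Relabel the outcomes so that $v=\id$. Under $\nu_j$ with $j\ge2$, the marginal laws are as follows.
\begin{itemize}
\item The entry $\sigma_1$ equals $j$.
\item The entry $\sigma_j$ equals $1$ with probability $2/n$, and equals each $m\notin\{1,j\}$ with probability $1/n$.
\item For $m\notin\{1,j\}$, the entry $\sigma_m$ equals $1$ with probability $1/n$ and equals $m$ otherwise.
\end{itemize}
Sum the total variation distances between the marginal laws over the $n$ entries. For $\nu_j$ against $\nu_1$, the sum is $1+1+(n-2)/n=3-2/n$. For $\nu_j$ against $\nu_k$ with distinct $j,k\ge2$, it is $1+2(1-1/n)=3-2/n$.

By Lemma \ref{l:rr}(i), $\log\pi_\sigma$ is a sum of $n$ functions of single entries, each with range at most $\gamma$. Hence
\[
\nu_j(\log\pi)-\nu_k(\log\pi)\le(3-2/n)\gamma\qquad\text{for all }j,k.
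\]
Jensen's inequality and Hoeffding's lemma give $0\le\log\nu_j(\pi)-\nu_j(\log\pi)\le n^2\gamma^2/8$. Therefore $\log B^*(n,\Gamma)\le(3-2/n)\gamma+n^2\gamma^2/8$, which completes the proof.

\end{document}
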